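# The conditional gradient method is exactly optimal for solving convex linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex linear system asks for a point $x$ of a compact convex set $S$ with $Mx=g$. Beck and Teboulle showed that, under Slater's condition, the conditional gradient method solves it at a linear rate. We prove that this method is best possible. For every condition number and every $k$, its worst-case residual after $k$ linear optimizations over $S$ equals the minimax residual over all methods, randomized ones included. The reason is geometric: there are polytopes on which even the best convex combination of $k$ vertices improves on the method's guarantee by an arbitrarily small amount. This yields a sharp quantitative Carathéodory theorem for interior points. We also determine the complexity of systems with a given number $m$ of equations, up to a factor $\ln\ln m$ that is present only in a narrow range of condition numbers. Well conditioned systems can be solved exactly with $(1+o(1))m$ linear optimizations, and $m+1$ are necessary.

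**Key words:** Convex linear systems, Slater's condition, conditional gradient, von Neumann's algorithm, oracle complexity, approximate Carathéodory theorem

## 1 Introduction

Let $M$ be an $m\times n$ matrix, let $g\in\mathbb R^m$, and let $S\subset\mathbb R^n$ be compact and convex. We study the system

$$(I)\qquad Mx=g,\quad x\in S,$$

when $S$ is accessed through an oracle that optimizes linear functions over it. The geometry of (I) is described by the set of residuals $H=M(S)-g$. Slater's condition provides numbers $0<r<R$ such that

$$rB\subset H\subset RB,\tag{1}$$

where $B$ is the Euclidean unit ball. We call $\kappa=R/r$ the condition number.

The classical algorithm for (I) is the conditional gradient method (CGM) applied to $\|Mx-g\|^2$ with exact line search. It is also known as von Neumann's algorithm and as Gilbert's algorithm [11]. Building on Epelman and Freund [10], Beck and Teboulle [4] proved that each step multiplies the norm of the residual by at most $(1-\kappa^{-2})^{1/2}$. Guélat and Marcotte [13] gave a related bound for strongly convex objectives with an interior minimizer. Since CGM keeps a single point and makes the most myopic use of each oracle answer, one may expect memory, momentum or randomization to improve on it.

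The known lower bounds do not decide this question. The bound of Canon and Cullum [6] concerns one algorithm and a boundary solution. The bounds of Jaggi [15] and Lan [16] cover general linear oracle methods, but give sublinear rates. Recent work treats strongly convex sets and smooth sets [12, 22, 23]. For sparse convex combinations, the sublinear rate is well understood [1, 19], and [19] gives a logarithmic upper bound in the presence of an interior ball. We know of no earlier lower bound for general methods that matches the linear rate under (1). Exactly optimal methods are known for some other problem classes, where they were designed for that purpose [8, 9].

We show that the expected improvement does not exist. In Section 2 we extract from the analysis of [4] an explicit sequence $\varepsilon_k$ that bounds the residual of CGM. In Section 3 we prove that $\varepsilon_k$ is the exact minimax residual. It is also the exact worst-case error of the *best* convex combination of $k$ vertices. Thus complete knowledge of a polytope and exhaustive search give no better guarantee than $k$ greedy steps. The main tool is a family of finite digraphs without short cycles, previously used in game theory [2].

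These statements allow any number of equations. In Section 4 we fix that number and find how long CGM remains optimal, and what the complexity is afterwards.

Throughout, $\|\cdot\|$ is the Euclidean norm and constants in $O(\cdot)$ are absolute. For a finite set $Y$, we write $d(Y)$ for the distance from the origin to $\operatorname{conv}Y$.

## 2 The conditional gradient method and preliminary results

Given $c\in\mathbb R^n$, the oracle returns a maximizer of $\langle c,x\rangle$ over $S$. A *method* knows $M,g,r,R$, makes adaptive oracle calls, and outputs a point of $\mathbb R^n$. It may use randomness and arbitrary measurable computations. A *hull method* is one whose output is a convex combination of the oracle's answers. The away-step, pairwise and fully corrective variants of CGM are hull methods.

Under (1), calling the oracle at $c=M^Tu$ produces a residual $p\in H$ with

$$\langle u,p\rangle\ge r\|u\|,\qquad \|p\|\le R.\tag{2}$$

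We call $p$ the answer to the query $u$. Algorithms are described in terms of residuals, and the same convex combinations are applied to the underlying points of $S$.

**CGM.** Let $z_1$ be the answer to any query. For $k=1,2,\dots$:

1. Let $p_k$ be the answer to the query $-z_k$.
2. Let $z_{k+1}$ be the point of least norm on the segment $[z_k,p_k]$.

Thus $z_k$ costs $k$ calls, and neither $r$ nor $R$ is used. Put

$$b=\sqrt{R^2-r^2},\qquad \beta=\frac bR=(1-\kappa^{-2})^{1/2},\qquad \varphi(t)=\frac{bt}{\sqrt{R^2+2rt+t^2}},$$

and define

$$\varepsilon_1=R,\qquad \varepsilon_{k+1}=\varphi(\varepsilon_k).$$

For $t\ge0$ we have $\varphi(t)\le\beta t$ and $\varphi'(t)=b(R^2+rt)(R^2+2rt+t^2)^{-3/2}\in(0,1)$. For $t>0$ we also have

$$\frac1{\varphi(t)^2}=\frac1{t^2}+\frac{(1+r/t)^2}{b^2}.\tag{3}$$

The following bound is obtained by keeping all the terms in formula (12) of [4].

**Proposition 2.1** *Under (1), CGM satisfies $\|z_k\|\le\varepsilon_k$ for all $k$.*

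*Proof.* If $z_k=0$, then $z_{k+1}=0$. Otherwise let $t=\|z_k\|$, $a=-\langle z_k,p_k\rangle/t$ and $h^2=\|p_k\|^2-a^2$. By (2), $a\ge r$ and $h^2\le b^2$. Since $\langle z_k,p_k\rangle\le0$, the projection of the origin on the line through $z_k$ and $p_k$ lies between these points. Hence

$$\|z_{k+1}\|^2=\frac{t^2h^2}{h^2+(t+a)^2}\le\frac{t^2b^2}{b^2+(t+r)^2}=\varphi(t)^2 .$$

The claim follows because $\|z_1\|\le R$ and $\varphi$ is increasing. □

The sequence $\varepsilon_k$ has a sublinear phase followed by a linear one. Lemma A.1 in the appendix shows that

$$\frac r5\,\beta^{k-1}\le\varepsilon_k\le R\min\{k^{-1/2},\beta^{k-1}\}.\tag{4}$$

In particular $\varepsilon_k\le r$ once $k\ge\kappa^2$. Since $\varphi(t)\le\beta t$, CGM reaches a residual $\varepsilon\le r$ within

$$\lceil\kappa^2\rceil+\lceil2\kappa^2\ln(r/\varepsilon)\rceil\tag{5}$$

calls.

## 3 Exact optimality of CGM

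We first show that $\varphi$ also limits the progress obtained by adding points in a new orthogonal direction, even when all the old weights may be changed.

**Lemma 3.1** *Let $Y$ be finite with $d(Y)\ge t>0$, and let $e$ be a unit vector orthogonal to $Y$. Let $A$ be a finite subset of the disk $\{a+be:\ a\perp e,\ \|a\|\le r\}$. Then $d(Y\cup A)\ge\varphi(t)$.*

*Proof.* Let $z$ be the point of least norm in $\operatorname{conv}Y$, and put $y=z/\|z\|^2$. Then $y\perp e$, $\|y\|\le1/t$, and $\langle y,p\rangle\ge1$ on $Y$. Let

$$y'=y+\frac{1+r/t}{b}\,e .$$

On $Y$ we still have $\langle y',p\rangle\ge1$. On $A$ we have $\langle y',p\rangle\ge-r/t+(1+r/t)=1$. Hence $d(Y\cup A)\ge1/\|y'\|$, which is at least $\varphi(t)$ by (3). □

We will iterate this lemma in the presence of small errors.

**Lemma 3.2** *Let $e_1,\dots,e_s$ be orthonormal. Suppose that vectors $p_a,u_a$ and indices $j(a)\in\{1,\dots,s\}$, for $a=1,\dots,k$, satisfy*

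$$\|p_a-ru_a-be_{j(a)}\|\le\theta,\qquad\|u_a\|\le1,\qquad|\langle u_a,e_i\rangle|\le\delta\ \text{ for all } i\ge j(a).$$

*Suppose also that $\|u_a\|=1$ for some $a$ minimizing $j(a)$. Then*

$$d(\{p_1,\dots,p_k\})\ge\varepsilon_k-\theta-2r\delta\sqrt k .$$

*Proof.* Discard the unused $e_i$, so that $s\le k$ and every index occurs. Put $\omega=r\delta\sqrt k$. We may assume $\omega<R$, as the claim is trivial otherwise.

Remove from $u_a$ its components along the $e_i$ with $i\ge j(a)$, and call the result $\tilde u_a$. The point $\tilde p_a=r\tilde u_a+be_{j(a)}$ is within $\theta+\omega$ of $p_a$. Let $Y_j=\{\tilde p_a:j(a)\le j\}$. Then $d(Y_1)\ge b>0$ and $e_{j+1}\perp Y_j$, so Lemma 3.1 gives $d(Y_{j+1})\ge\varphi(d(Y_j))$.

If only one $a$ has $j(a)=1$, then $d(Y_1)\ge\sqrt{R^2-\omega^2}\ge\varepsilon_1-\omega$, and at most $k-1$ further indices occur. Otherwise $d(Y_1)\ge b\ge\varepsilon_2$, and at most $k-2$ further indices occur. The function $\varphi$ is increasing and 1-Lipschitz, and the sequence $\varepsilon_k$ decreases. In both cases, therefore, $d(Y_s)\ge\varepsilon_k-\omega$. Returning from $\tilde p_a$ to $p_a$ loses at most $\theta+\omega$. □

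To build a hard polytope, we would like to attach to each unit vector $u$ a vertex close to $ru+be_{j(u)}$, where the coordinate $j(u)$ comes later than all the large coordinates of $u$. This is impossible for a fixed ordering of finitely many coordinates, since one of them is last. However, Lemma 3.2 needs an ordering of only $k$ coordinates at a time. It is enough that the relation "later than" have no short cycles.

**Lemma 3.3** *For all integers $L\ge1$ and $K\ge0$ there are a finite nonempty set $V$ and a map $D:V^L\to V$ with the following property. The digraph with an arc $v\to D(T)$ whenever $v$ is an entry of $T$ has no closed walk of length between $1$ and $K$.*

Such digraphs were obtained by Anbalagan et al. [2] from a theorem of Haight [14] in additive number theory. We include a direct proof. It uses one new coordinate to destroy each unwanted configuration, as does Ruzsa's proof of Haight's theorem [25].

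*Proof.* For $K=0$ take a single point. Now let $K\ge1$, and suppose that $(V,D)$ has no closed walk shorter than $K$.

A *marked cycle* is a list $(T_1,i_1),\dots,(T_K,i_K)$ in which entry number $i_h$ of $T_h\in V^L$ equals $D(T_{h-1})$, with indices taken modulo $K$. The vertices $D(T_h)$ are distinct, since otherwise there would be a shorter closed walk. Hence the tuples $T_h$ are distinct.

Let $\mathcal C$ be the finite set of marked cycles, and put $V'=V\times\mathbb Z_2^{\mathcal C}$. For $T'=((v_1,\alpha_1),\dots,(v_L,\alpha_L))$, let $T=(v_1,\dots,v_L)$ and define $D'(T')=(D(T),\alpha)$, where for each $C=((T_h,i_h))_h\in\mathcal C$,

$$\alpha(C)=\begin{cases}\alpha_{i_1}(C)+1&\text{if }T=T_1,\\ \alpha_{i_h}(C)&\text{if }T=T_h,\ h>1,\\ 0&\text{if $T$ does not occur in }C.\end{cases}$$

The projection $V'\to V$ maps arcs to arcs, so $V'$ has no closed walk shorter than $K$. A closed walk of length $K$, together with tuples and positions that define its arcs, would project to a marked cycle $C$. Going once around this walk would add $1$ to the coordinate indexed by $C$, which is impossible. □

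We can now prove the main result.

**Theorem 3.1** *Let $0<r<R$.*

*(i) If $X\subset RB$ is finite and $rB\subset\operatorname{conv}X$, then for every $k$ some convex combination of at most $k$ points of $X$ has norm at most $\varepsilon_k$.*

*(ii) For every $K\ge1$ and $\eta>0$ there are $m$ and a finite set $X\subset\mathbb R^m$ of vectors of norm $R$, with $rB\subset\operatorname{conv}X$, such that for all $k\le K$ every convex combination of $k$ points of $X$ has norm at least $\varepsilon_k-\eta$.*

*Proof.* For (i), apply Proposition 2.1 with an oracle that returns points of $X$.

For (ii), choose $r'\in(r,R)$ close to $r$ and $\delta\in(0,1)$ small, so that with $b'=\sqrt{R^2-r'^2}$ and $\theta=(r'-r)+(b-b')+2R\delta$ we have

$$\theta+2r\delta\sqrt K\le\eta .$$

Take $(V,D)$ from Lemma 3.3 with $L\ge\delta^{-2}$. We work in $\mathbb R^V$, with coordinate vectors $e_j$.

A unit vector $u$ has fewer than $L$ coordinates with $|u_i|>\delta$. Let $T(u)\in V^L$ contain all their indices, and put $j(u)=D(T(u))$. The digraph has no loops, so $|u_{j(u)}|\le\delta$. Let $e(u)$ be the normalized projection of $e_{j(u)}$ on $u^\perp$. Then $\langle e(u),e_{j(u)}\rangle\ge\sqrt{1-\delta^2}$, and so $\|e(u)-e_{j(u)}\|\le2\delta$. Define

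$$p(u)=r'u+b'e(u).$$

This point satisfies

$$\|p(u)\|=R,\qquad\langle u,p(u)\rangle=r'>r,\qquad\|p(u)-ru-be_{j(u)}\|\le\theta .$$

The open sets $\{w:\langle w,p(u)\rangle>r\}$ cover the unit sphere. Let $X$ consist of the points $p(u)$ of a finite subcover. Its support function exceeds $r$ on the sphere, and hence $rB\subset\operatorname{conv}X$.

Now take any $p(u_1),\dots,p(u_k)\in X$ with $k\le K$, and let $J=\{j(u_1),\dots,j(u_k)\}$. Since $|J|\le K$, the digraph induced on $J$ is acyclic. Order $J$ so that all its arcs go forward. If $i\in J$ and $|\langle u_a,e_i\rangle|>\delta$, then $i$ is an entry of $T(u_a)$, so $i$ strictly precedes $j(u_a)$. Lemma 3.2 therefore applies to the vectors $(e_j)_{j\in J}$ in this order, and gives the bound. □

The theorem already limits every hull method on these polytopes. To cover methods that output other points, we attach to each vertex a label that cannot be guessed.

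**Theorem 3.2** *For every $0<r<R$ and $k\ge1$, the minimax residual after $k$ oracle calls, over systems satisfying (1), is $\varepsilon_k$, and CGM attains it. More precisely, for every method making $k$ calls and every $\eta>0$, there is a system satisfying (1) on which, with probability one, the output $x$ either lies outside $S$ or satisfies*

$$\|Mx-g\|\ge\varepsilon_k-\eta .$$

*This remains true if the method is told the set $M(S)$.*

*Proof.* The upper bound is Proposition 2.1. For the lower bound, let $X=\{a_1,\dots,a_N\}$ be given by Theorem 3.1(ii) with $K=k$. Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[1,2]$, and set

$$S=\Big\{(\lambda,\mu)\in\mathbb R^{2N}:\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \mu_i=\xi_i\lambda_i\ \ \forall i\Big\},\qquad M(\lambda,\mu)=\sum_i\lambda_ia_i,\qquad g=0 .$$

Then $S$ is a simplex, and $M(S)=\operatorname{conv}X$ does not depend on $\xi$. The oracle returns the maximizing vertex of smallest index.

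Fix the random seed of the method and a sequence of indices $i_1,\dots,i_k$. The output that the method would produce from these $k$ vertices is a measurable function $(\lambda,\mu)$ of $\xi_{i_1},\dots,\xi_{i_k}$. If $\lambda_i>0$ for another index $i$, then membership in $S$ requires $\xi_i=\mu_i/\lambda_i$. By independence, this event has probability zero.

There are finitely many index sequences. So, almost surely, an output in $S$ has at most $k$ positive weights $\lambda_i$, and its residual is at least $\varepsilon_k-\eta$. By Fubini's theorem, some fixed $\xi$ has this property for almost every seed. □

The dimension supplied by Lemma 3.3 is a tower of exponentials. For hull methods, which must discover the set through the oracle, much smaller dimensions suffice. The next proof uses the resisting oracle technique of [20] and the random rotation technique of [27].

**Proposition 3.1** *Consider hull methods making $k$ calls, on systems with $M=I$ and $g=0$ in $\mathbb R^m$ that satisfy (1).*

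*(a) If $m\ge2k$, every deterministic method has residual at least $\varepsilon_k$ on some system.*

*(b) Let $0<\eta\le b$ and $\delta=\eta b/(13kR^2)$. If $m\ge k+2\delta^{-2}\ln(20k^3)$, then every randomized method has, on some system, residual at least $\varepsilon_k-\eta$ with probability at least $9/10$.*

*Proof.* We may assume that queries are unit vectors.

(a) Given the query $u$, repeat the best earlier answer if its value is at least $r$. Otherwise answer $ru+be$, where the unit vector $e$ is orthogonal to $u$ and to all earlier queries and answers. A new answer has value at most $r$ on each earlier query. Hence all answers are valid for the convex hull $S$ of $rB$ and the answers. The first answer has norm $R$, and Lemma 3.1 applies to each new one.

(b) Let $e_1,\dots,e_k$ be a uniformly random orthonormal system. Put $r_h=r+3(k+1-h)R\delta$ and $b'=\sqrt{b^2-8kR^2\delta}$, and define

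$$A_h=\{r_hu+b'e_h:\ \|u\|\le1,\ |\langle u,e_i\rangle|\le\delta\text{ for }h\le i\le k\},\qquad S=\operatorname{conv}(A_1\cup\dots\cup A_k\cup rB).$$

Points of $A_h$ have norm at most $\sqrt{r^2+b'^2}+r\delta+3kR\delta\le R$, so (1) holds. The oracle breaks ties by the smallest $h$, and then by the smallest $\|u\|$.

Fix the seed and consider a fictitious run. At call $j$, with query $w$, define $u_{j,h}$ for $h\le j$ as the maximizer of least norm of $\langle w,u\rangle$ subject to $\|u\|\le1$ and $|\langle u,e_i\rangle|\le\delta$ for $h\le i<j$. In particular $u_{j,j}=w$. Answer with the first best point among the $r_hu_{j,h}+b'e_h$.

The vectors $u_{j,h}$ depend only on $e_1,\dots,e_{j-1}$. By the standard bound on spherical caps, with probability at least $1-2k^3e^{-(m-k)\delta^2/2}\ge9/10$ we have $|\langle u_{j,h},e_i\rangle|\le\delta$ for all $h\le j\le i$.

On this event, $r_hu_{j,h}+b'e_h$ is the selected maximizer over $A_h$ for each $h\le j$. Moreover, $A_j$ offers a value of at least $r_j-R\delta$, whereas $rB$ and the later sets offer at most $r_{j+1}+R\delta<r_j-R\delta$. The fictitious run is therefore the true run. Its answers satisfy Lemma 3.2 with $\theta=3kR\delta+(b-b')\le11kR^2\delta/b$, since $\|u_{1,1}\|=1$. The total loss is at most $13kR^2\delta/b=\eta$. Averaging over the seed and the orthonormal system yields a fixed system as claimed. □

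**Remark 3.1** (a) By (4), the contraction factor $\beta$ of [4] is the best asymptotic rate that any method can guarantee over the class (1). CGM is optimal for all $k$, $r$ and $R$ simultaneously.

(b) Proposition 3.2 of [4] proves contraction by $(1-q^2)^{1/2}$, where $q$ plays the role of $1/\kappa$. The restatement $e^{-kq/2}$ printed there, and the iteration count that follows it, have $q$ in place of $q^2$. Theorem 3.1(ii) and (4), with $M=I$, $g=0$ and $S=\operatorname{conv}X$, show that the square is needed.

(c) For $k=2$, Theorem 3.1(ii) asks for a polytope whose vertices have pairwise inner products at least about $-rR$. Lovász's strongly self-dual polytopes [17] have this property for special values of $r/R$.

## 4 Complexity for a given number of equations

Let $N(m,\kappa,\ell)$ be the least $k$ for which some randomized hull method making $k$ calls attains residual at most $re^{-\ell}$, with probability at least $2/3$, on every system with $m$ equations satisfying (1). The value $\ell=\infty$ stands for an exact solution.

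We first show that CGM has the optimal order for all $k\le m/2$. The argument is a sphere covering count, as in rate distortion theory.

**Proposition 4.1** *Let $\kappa\ge8$ and $s=\min\{m,\lfloor\kappa^2/64\rfloor\}$. There is a polytope $S\subset\mathbb R^m$ with at most $s\,5^{\lceil m/s\rceil}$ vertices such that (1) holds for $M=I$ and every $g\in rB$. For each $k<m$, some $g\in rB$ is at distance greater than*

$$r\exp\Big(-\frac m{m-k}\Big(2+\frac{4k}s\Big)\Big)\tag{6}$$

*from every convex combination of $k$ vertices. Moreover, some $g\in rB$ is not a convex combination of $m$ vertices.*

*Proof.* Split the coordinates into $s$ blocks of size at most $\lceil m/s\rceil\le2m/s$. In each block take a $1/2$-net of the unit sphere with at most $5^{\lceil m/s\rceil}$ points. Let $S$ be the convex hull of these nets, scaled by $R/2$. Every unit vector has a block of norm at least $s^{-1/2}$, so $S$ contains the ball of radius $R/(4\sqrt s)\ge2r$. This gives (1) for all $g\in rB$.

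The number of sets of $k$ vertices is at most $(s\,5^{2m/s})^k/k!\le e^{m+4mk/s}$. A product of two unit balls lies in a ball of radius $\sqrt2$. Hence the points within $\varepsilon$ of a $k$-dimensional subspace occupy at most a fraction $2^{m/2}(\varepsilon/r)^{m-k}$ of $rB$. When $\varepsilon$ equals (6), the product of these two bounds is less than one.

The last assertion holds because finitely many affine hyperplanes cannot cover $rB$. □

Soon after $m$ calls, the situation changes: a well conditioned system can be solved exactly.

**Proposition 4.2** *Under (1), a deterministic hull method finds an exact solution of (I) with at most*

$$m+O\big(\kappa\sqrt{m\ln(2\kappa)}+\kappa^2\ln(2m\kappa)\big)$$

*calls.*

*Proof.* Let $a>\Lambda:=\ln(6\kappa^2)$ and $\lambda=re^{-a}$.

*Step 1: a spanning set.* Start with $A=\lambda^2I$. While the smallest eigenvalue of $A$ is less than $2\lambda^2$, query a corresponding unit eigenvector and add $pp^T$ to $A$, where $p$ is the answer. By (2), each call multiplies $\det A$ by $1+p^TA^{-1}p\ge e^{2a}/2$. After $j\le2m$ calls, the arithmetic-geometric mean inequality gives

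$$(e^{2a}/2)^j\le\det(A/\lambda^2)\le(3\kappa^2e^{2a})^m .$$

Thus $(j-m)(2a-\ln2)\le m\Lambda$. The loop therefore stops after $j\le m+m\Lambda/a<2m$ calls, with answers satisfying $\sum_{i\le j}p_ip_i^T\succeq\lambda^2I$.

*Step 2: a shifted system.* Put $\nu=1/(2\kappa j)$ and $v=\nu\sum_ip_i$. Then $\|v\|\le r/2$, so $H+v$ satisfies (1) with radii $r/2$ and $3R/2$. Its oracle is obtained by translation. Run CGM on $H+v$ to find a convex combination $z$ of answers in $H$ with

$$\|z+v\|\le\nu\lambda .\tag{7}$$

By (4), this takes $O(\kappa^2(a+\ln(2m\kappa)))$ calls.

*Step 3: a linear correction.* The solution of least norm of $\sum_i\alpha_ip_i=z+v$ has $\|\alpha\|\le\|z+v\|/\lambda\le\nu$. Consequently

$$z+\sum_i(\nu-\alpha_i)p_i=0$$

has nonnegative coefficients. Dividing by their sum gives an exact solution. The choice $a=\Lambda+\sqrt{m\Lambda}/\kappa$ yields the stated count. □

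For larger $\kappa$ we replace CGM in Step 2 by a center of gravity method with Gaussian weights. It keeps all its cuts while the direction of the residual changes, so a single volume estimate pays for all of them. Only oracle calls are counted here.

**Proposition 4.3** *Under (1), for every integer $T\ge1$, a deterministic hull method attains residual at most $4^{-T}R$ with $O(m\ln(2+\kappa^2T/m))$ calls.*

*Proof.* Put $\tau=\sqrt{m/T}$ and $t=r\tau/4$. Start with any answer $z$ and with $P=\mathbb R^m$. Perform the following phase $T$ times, stopping early if $z=0$.

1. Set $w=-\tau z/\|z\|$.
2. Let $\bar y$ be the mean of the density proportional to $e^{-\|y-w\|^2/2}$ on $P$. If $\|\bar y\|\ge\tau/4$, query $\bar y$, intersect $P$ with $\{y:\langle y,p\rangle\le t\}$, where $p$ is the answer, and repeat this step.
3. Find a positive multiple $p^*$ of $w-\bar y$ in the convex hull of the answers. Replace $z$ by the point of least norm on $[z,p^*]$.

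We first justify Step 3. Let $p_i$ be the answers defining $P$. If $\langle v,p_i\rangle\le0$ for all $i$, then $P+sv\subset P$ for $s\ge0$. Differentiating $\int_Pe^{-\|y+sv-w\|^2/2}dy$ at $s=0$ gives $\langle w-\bar y,v\rangle\le0$. By Farkas' lemma, the nonzero vector $w-\bar y$ lies in the cone of the $p_i$, so $p^*$ exists.

The angle $\vartheta$ between $p^*$ and $-z$ is acute, with $\sin\vartheta\le1/4$. The new residual therefore has norm

$$\frac{\|z\|\,\|p^*\|\sin\vartheta}{\|z-p^*\|}\le\frac{\|z\|}4 .$$

To count calls, let $\gamma$ be the standard Gaussian measure, and consider

$$\Psi=\ln\int_Pe^{\langle w,y\rangle}\,d\gamma(y).$$

Initially $\Psi=\tau^2/2$. In Step 2 we have $\langle\bar y,p\rangle\ge t$ by (2). A halfspace containing the mean of a log-concave density has mass at least $1/e$ [18]. So each cut lowers $\Psi$ by at least $\ln\frac e{e-1}>0.45$.

As a function of $w$, $\Psi$ has gradient $\bar y$, and $\Psi-\|w\|^2/2=\ln\gamma(P-w)$ is concave by Prékopa's theorem on marginals of log-concave functions [24]. A change of phase moves $w$ by at most $2\tau$, so it raises $\Psi$ by at most $(\tau/4)(2\tau)+(2\tau)^2/2=2.5\tau^2$.

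By symmetry, $\Psi\ge\ln\gamma(P\cap(-P))$. After $k$ cuts, Lemma A.2 therefore gives

$$0.45\,k\le2.5\,T\tau^2+2m+\frac m2\ln\Big(1+\frac{kR^2}{mt^2}\Big)\le4.5\,m+\frac m2\ln\Big(1+\frac{16\kappa^2T}m\Big)+\frac m2\ln\Big(1+\frac km\Big).$$

This holds throughout the run and implies the stated bound on $k$. □

Combining these results with a lower bound for ill conditioned systems, proved in the appendix, we obtain the following description.

**Theorem 4.1** *There are absolute constants $c_1,c_2>0$ such that, for $m\ge2$, $\kappa\ge8$ and $5\le\ell\le\infty$,*

$$c_1\min\Big\{\kappa^2\ell,\ m\ln\Big(2+\frac{\kappa^2}m\Big)\Big\}\ \le\ N(m,\kappa,\ell)\ \le\ c_2\min\Big\{\kappa^2\ell,\ m\ln\Big(2+\frac{\kappa^2\ln m}m\Big)\Big\}.$$

*If $\kappa^2\ln m=o(m)$, then $m+1\le N(m,\kappa,\infty)\le(1+o(1))m$.*

*Proof.* The upper bound $O(\kappa^2\ell)$ is (5). For the other upper bound, take $a=2\Lambda$ in the proof of Proposition 4.2, and obtain (7) from Proposition 4.3 with $T=O(\ln(m\kappa))$. This solves (I) exactly with $O(m\ln(2+\kappa^2\ln(m\kappa)/m))$ calls. If $\kappa\le m$, then $\ln(m\kappa)\le2\ln m$. If $\kappa>m$, this count and the stated one are both of order $m\ln\kappa$.

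For the lower bound, (6) is at least $re^{-4-8k/s}$ when $k\le m/2$. Hence

$$N\ge\min\{m/2,\ s\ell/40\},$$

which has order $\min\{m,\kappa^2\ell\}$. This suffices when $\kappa<256\sqrt m$. Otherwise apply Lemma A.3 with $h=\lfloor\log_{16}(\kappa/\sqrt m)\rfloor-1\ge1$.

The last assertion follows from Propositions 4.1 and 4.2. □

The two bounds agree up to an absolute constant if $\kappa^2\ell\le m$, if $\kappa^2\le m/\ln m$, or if $\kappa^2\ge m\ln m$. In the remaining range they differ by a factor of order at most $\ln\ln m$, which we have not been able to remove.

It is useful to compare Theorem 4.1 with earlier bounds that depend on the dimension. Counts polynomial in $m$ and $\ln\kappa$ are familiar from cutting plane and rescaling methods [7, 20]. The expression $m\ln(2+\kappa^2/m)$ is also the order of the complexity of Lipschitz convex minimization to relative accuracy $1/\kappa$ when $\kappa^2\ge m$ [5, 21]. Here, outside the range just mentioned, it is the cost of an *exact* solution given as a convex combination of oracle answers. For $\kappa^2\le m/\ln m$ the picture is especially simple: CGM has the optimal order until the number of calls reaches the order of $m$, and at that cost the system can be solved exactly.

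## A Appendix

We prove here the three auxiliary estimates used above.

**Lemma A.1** *The inequalities (4) hold.*

*Proof.* Scale so that $R=1$, and put $y_k=1/\varepsilon_k$. The upper bounds follow from $\varphi(t)\le\beta t$ and from $y_{k+1}^2\ge y_k^2+1$, a consequence of (3). Moreover,

$$y_{k+1}=\sqrt{(y_k+r)^2/\beta^2+1}\le\frac{y_k+r}\beta+\frac1{2\sqrt k}.$$

Since $\beta\le1-r^2/2$, we have $r+2\beta/r\le2/r$. So $Z_k=\beta^{k-1}(y_k+2/r)$ satisfies $Z_{k+1}\le Z_k+\beta^k/(2\sqrt k)$. It follows that

$$\beta^{k-1}y_k\le Z_k\le\frac3r+\int_0^\infty\frac{e^{-r^2x/2}}{2\sqrt x}\,dx\le\frac5r .\qquad\square$$

The next estimate is of the type used by Ball and Pajor [3]. It relies on Šidák's inequality [26]: under a centered Gaussian law, an intersection of symmetric slabs has probability at least the product of their probabilities.

**Lemma A.2** *Let $p_1,\dots,p_k\in RB\subset\mathbb R^m$, $t>0$, and $E=\{y:|\langle y,p_i\rangle|\le t\ \ \forall i\}$. Then*

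$$-\ln\gamma(E)\le2m+\frac m2\ln\Big(1+\frac{kR^2}{mt^2}\Big).$$

*Proof.* A standard normal variable $G$ satisfies $\Pr(\sigma|G|\le1)\ge e^{-2\sigma^2}$. Indeed, for $\sigma^2\le1/2$, Chebyshev's inequality gives the lower bound $1-\sigma^2\ge e^{-2\sigma^2}$. For $\sigma^2\ge1/2$, the probability is at least $\sqrt{2/\pi}/(e\sigma)$, while $\sigma e^{-2\sigma^2}\le1/(e\sqrt2)$.

Let $A=I+t^{-2}\sum_ip_ip_i^T$, and let $\zeta$ be a centered Gaussian vector with covariance $A^{-1}$. The variances $\sigma_i^2$ of $\langle\zeta,p_i\rangle/t$ sum to $\operatorname{tr}(I-A^{-1})\le m$. By Šidák's inequality, $\Pr(\zeta\in E)\ge e^{-2m}$. Comparing densities gives $\gamma(E)\ge(\det A)^{-1/2}\Pr(\zeta\in E)$. Finally, $\det A\le(\operatorname{tr}A/m)^m\le(1+kR^2/(mt^2))^m$. □

The last lemma adapts the hidden sign arguments of [5, 20] to convex linear systems.

**Lemma A.3** *If $m\ge2$, $\ell\ge0$, and $\kappa\ge16^{h+1}\sqrt m$ for an integer $h\ge1$, then $N(m,\kappa,\ell)\ge(m-1)h/3$.*

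*Proof.* Take $R=4$, so that $r\le16^{-h}/(4\sqrt m)$. We identify vectors with linear forms in $u=(u_0,\dots,u_{m-1})$. For $0\le s<h$ and $1\le i<m$, draw independent uniform signs $\sigma_{s,i}$, and put

$$c_{0,i}=0,\qquad c_{s+1,i}=c_{s,i}-2\cdot4^{-s}\sigma_{s,i},\qquad a^\pm_{s,i}(u)=4^{-s}\big(\pm(u_i-c_{s,i}u_0)+4^{-s}u_0\big).$$

The *atoms* are the forms $a_{s,i}^{\sigma_{s,i}}$, together with the fixed forms $-u_0$ and $\pm u_i-3u_0$. Since $|c_{s,i}|\le8/3$, they have norm at most $4$. Let $M=I$ and $g=0$, and let $S$ be the convex hull of the atoms and $rB$. Fix an order on all the forms, with the fixed ones first and the others by increasing $s$. The oracle returns the first maximizing atom, unless the ball is strictly better.

*An answer from the ball is necessary.* We have $\sigma_{s,i}(c_{h,i}-c_{s,i})\le-\frac43\,4^{-s}$. So every atom is at most $-16^{1-h}/3$ at the vector $(1,c_{h,1},\dots,c_{h,m-1})$, whose norm is at most $3\sqrt m$. The convex hull of the atoms is therefore at distance greater than $r$ from the origin.

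*Each call reveals few signs.* Let $U_{s,i}=\max_\pm a^\pm_{s,i}(u)$. Then

$$U_{s+1,i}\le4^{-s-1}\big(|u_i-c_{s,i}u_0|+2\cdot4^{-s}|u_0|+4^{-s-1}u_0\big).$$

If $u_0\ge0$, the right side is at most $U_{s,i}$. If $u_0<0$, it is at most $\frac14U_{s,i}+\frac34|u_0|$. Thus

$$U_{s+1,i}\le\max\{U_{s,i},-u_0\}.\tag{8}$$

Fix the seed of the method, and simulate the oracle while revealing signs. Keep a pool consisting of the fixed atoms, the atoms whose signs have been revealed, and, for each $i$ with a hidden sign, both forms $a^\pm_{s,i}$ at its first hidden level $s$. Given $u$, select the first maximizer in the pool. If its sign is hidden, reveal it. Stop if the selected form is an atom, and otherwise update the pool and repeat.

By (8), the atom obtained is the first maximizer among all atoms. Each revelation ends the call with conditional probability $1/2$. So $k$ calls reveal at most $2k$ signs in expectation.

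*The ball cannot answer while a sign remains hidden.* Let $\|u\|=1$, and suppose that all fixed atoms are at most $r$ at $u$. Then $u_0\ge-r$ and $|u_i|\le3u_0+r$. This forces $u_0>1/(4\sqrt m)$, since otherwise every coordinate would be smaller than $m^{-1/2}$ in absolute value. Any pair of forms in the pool then has $U_{s,i}\ge16^{-s}u_0>r$, so the selected atom beats the ball.

Success thus requires all $(m-1)h$ signs to be revealed. By Markov's inequality this has probability at most $2k/((m-1)h)$, which must be at least $2/3$. □

## References

[1] Adiprasito K, Bárány I, Mustafa NH, Terpai T (2020) Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete Comput. Geom. 64:233–258

[2] Anbalagan Y, Huang H, Lovett S, Norin S, Vetta A, Wu H (2015) Large supports are required for well-supported Nash equilibria. Proceedings of APPROX/RANDOM 2015

[3] Ball K, Pajor A (1990) Convex bodies with few faces. Proc. Amer. Math. Soc. 110:225–231

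[4] Beck A, Teboulle M (2004) A conditional gradient method with linear rate of convergence for solving convex linear systems. Math. Meth. Oper. Res. 59:235–247

[5] Braun G, Guzmán C, Pokutta S (2017) Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inform. Theory 63:4709–4724

[6] Canon MD, Cullum CD (1968) A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm. SIAM J. Control 6:509–516

[7] Dadush D, Végh LA, Zambelli G (2020) Rescaling algorithms for conic feasibility. Math. Oper. Res. 45:732–754

[8] Drori Y (2017) The exact information-based complexity of smooth convex minimization. J. Complexity 39:1–16

[9] Drori Y, Teboulle M (2016) An optimal variant of Kelley's cutting-plane method. Math. Program. 160:321–351

[10] Epelman M, Freund RM (2000) Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. Math. Program. 88:451–485

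[11] Gilbert EG (1966) An iterative procedure for computing the minimum of a quadratic form on a convex set. SIAM J. Control 4:61–80

[12] Grimmer B, Liu N (2026) Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608

[13] Guélat J, Marcotte P (1986) Some comments on Wolfe's 'away step'. Math. Program. 35:110–119

[14] Haight JA (1973) Difference covers which have small $k$-sums for any $k$. Mathematika 20:109–118

[15] Jaggi M (2013) Revisiting Frank-Wolfe: projection-free sparse convex optimization. Proceedings of ICML 2013

[16] Lan G (2013) The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550

[17] Lovász L (1983) Self-dual polytopes and the chromatic number of distance graphs on the sphere. Acta Sci. Math. (Szeged) 45:317–323

[18] Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30:307–358

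[19] Mirrokni V, Paes Leme R, Vladu A, Wong SC (2017) Tight bounds for approximate Carathéodory and beyond. Proceedings of ICML 2017

[20] Nemirovsky AS, Yudin DB (1983) Problem Complexity and Method Efficiency in Optimization. Wiley, New York

[21] Obozov M, Gasnikov A (2026) Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288

[22] Pokutta S (2026) Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590

[23] Pokutta S (2026) Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621

[24] Prékopa A (1973) On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34:335–343

[25] Ruzsa IZ (2016) More differences than multiple sums. arXiv:1601.04146

[26] Šidák Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 62:626–633

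[27] Woodworth B, Srebro N (2017) Lower bound for randomized first order convex optimization. arXiv:1709.03594
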